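# Co-clustering with Nearly Minimum Label Entropy and Constant-Factor Squared Loss in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bregman co-clustering approximates a matrix from conditional expectations determined by row and column clusters. Its standard algorithms reach only local optima and must be told how many clusters to use. We give a global guarantee for every reconstruction scheme, measuring the complexity of a co-clustering by the entropy of its labels.

For squared loss and a product measure, a randomized polynomial-time algorithm takes a budget $R$ and returns a co-clustering of entropy at most $(1+\varepsilon)R+\varepsilon$. Its loss is at most $\mathrm{poly}(1/\varepsilon)$ times the best loss within the budget, plus an arbitrarily small additive term. The result covers the residue objective of Cheng and Church, and it extends to Bregman divergences of bounded curvature.

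For arrays of fixed order $d$, the entropy factor is $d/2+\varepsilon$. For $d\ge3$ and the richest scheme, this is optimal assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For the richest scheme under I-divergence with zero entries allowed, no constant entropy factor is possible even for matrices, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1. INTRODUCTION

Co-clustering groups the rows and the columns of a data matrix at the same time. Banerjee, Dhillon, Ghosh, Merugu and Modha [2] placed many such methods in one framework. The user chooses a Bregman divergence and a set of conditional expectations to preserve. The minimum Bregman information principle then determines the approximation.

That framework exposes a trade-off between complexity and fidelity, but it does not say how to optimize it globally. Later approximation algorithms [1, 20, 24] treat reconstruction by block averages, where rows and columns can be clustered separately. This approach fails for the richest scheme, $\mathcal C_4$, whose squared loss is the residue used in gene expression analysis [9, 10]. We know of no published approximation guarantee for it.

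We ask two questions: *(a) can the trade-off be optimized globally, for every scheme, in polynomial time?* and *(b) how does the answer depend on the order of the array and on the divergence?* We measure complexity by the entropy of the cluster labels, as is done in quantization [11] and in description-length methods [6]. The algorithm must therefore also decide how many clusters to use and how to divide its budget between rows and columns.

1. For squared loss and a product measure, every matrix scheme admits entropy $(1+\varepsilon)R+\varepsilon$ with loss within a factor $\mathrm{poly}(1/\varepsilon)$ of optimal, up to an arbitrarily small additive term. For order $d$, the leading factor is $d/2+\varepsilon$ (Theorem 1).
2. For integer matrices under the uniform measure, the least entropy of an exact co-clustering can be approximated within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$ (Corollary 1).
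3. The guarantee extends to divergences of bounded curvature, with the loss factor multiplied by the curvature ratio (Corollary 2).
4. Under the complexity assumptions in the abstract, the factor $d/2$ cannot be lowered for $d\ge3$, and the curvature assumption cannot simply be dropped (Theorems 2 and 3).

## 2. MOTIVATION

Under $\mathcal C_4$ and squared loss, each block is fitted by a function of the row plus a function of the column. Consider
$$z_{uv}=A\,f(u)\,s(v)+s'(u)\,g(v),$$
where $s,s'$ take values $\pm1$ and $f,g$ are generic. Clustering the rows by $s'$ and the columns by $s$ gives zero loss. For large $A$, however, `kmeans` on the rows follows $f$ and ignores $s'$. The right metric for the rows depends on the unknown column clustering, and conversely.

Our approach can be described informally as follows. Observe a random row and a random column through Gaussian noise, and treat the observations as soft cluster labels. If the loss is still far above the optimum, then a further measurement of the row or of the column will be informative about the optimal labels. Those labels have limited entropy, so this cannot continue for long.

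We do not know which of the two measurements is useful, and making both costs a factor of two. To remove that factor, we maintain many candidate solutions. The rows serve the candidates in one order and the columns serve them in the opposite order. A measurement is charged to all candidates from that point on, so each row and column pair of measurements is charged about once on average.

## 3. FORMULATION AND ANALYSIS

### 3.1 Preliminaries

Let $Z$ be a real $n_1\times\dots\times n_d$ array, let $z$ be its vector of entries, and let $n=\max_i n_i$. The order $d\ge2$ is fixed, and $O(\cdot)$ hides constants depending only on $d$. Logarithms are natural.

The random index $U=(U_1,\dots,U_d)$ has a product law $\nu=\nu_1\otimes\dots\otimes\nu_d$ with positive weights. A **co-clustering** $\rho=(\rho_1,\dots,\rho_d)$ partitions each mode into any number of clusters. We write $\hat U_i=\rho_i(U_i)$.

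A **scheme** is a nonempty set $\mathcal C\subseteq\{0,1,2\}^d$. An element $c\in\mathcal C$ specifies a conditional expectation of $Z$ to be preserved. In mode $i$ it conditions on nothing, on $\hat U_i$, or on $U_i$, according as $c_i=0,1,2$. The **model space** $\mathcal M$ is the sum, over $c\in\mathcal C$, of the spaces of functions of these conditioning variables.

**Example 1 (Schemes)** The four schemes of [2] are
$$\mathcal C_1=\{(1,0),(0,1)\},\qquad \mathcal C_2=\{(1,1)\},$$
$$\mathcal C_3=\{(1,1),(2,0),(0,2)\},\qquad \mathcal C_4=\{(2,1),(1,2)\}.$$
The analogue of $\mathcal C_4$ in order $d$ is $\mathcal C_{\rm top}$, the set of vectors with one entry $1$ and all others $2$.

For squared loss, the minimum Bregman information approximation $\hat Z$ is the orthogonal projection of $Z$ onto $\mathcal M$ in $L^2(\nu)$. The loss is $L(\rho)=E[(Z-\hat Z)^2]$.

Running times count real operations, including elementary functions, eigendecompositions and Gaussian samples.

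### 3.2 A Decomposition Lemma

Let $X_i\in\mathbb R^{n_i}$ be the indicator vector of $U_i$. The **scatter matrix** of $\rho_i$ is
$$S_i=E[\mathrm{Cov}(X_i\mid\hat U_i)],\qquad 0\preceq S_i\preceq I.$$

**Lemma 1** *There is an explicit function $F$ of $d$ matrices such that, for every $\rho$,*
$$L(\rho)\le F(S_1,\dots,S_d)\le 3^dL(\rho).$$
*It is a sum of at most $3^d$ terms $z^\top(A_1\otimes\dots\otimes A_d)z$. Each $A_i$ is either the $i$-th argument or a fixed matrix with $0\preceq A_i\preceq I$.*

PROOF. In mode $i$, let $P_i^0$ be expectation, let $P_i^1$ be conditional expectation given $\hat U_i$, and put $P_i^2=I$ and $P_i^{-1}=0$. The operators
$$Q_\alpha=\bigotimes_i\big(P_i^{\alpha_i}-P_i^{\alpha_i-1}\big),\qquad \alpha\in\{0,1,2\}^d,$$
are mutually orthogonal projections that sum to the identity.

Let $\mathcal A$ be the upward closed set of those $\alpha$ that lie below no $c\in\mathcal C$. Then $L=\sum_{\alpha\in\mathcal A}\|Q_\alpha Z\|^2$. For $\alpha\in\mathcal A$ put
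$$F_\alpha=\Big\|\bigotimes_i\big(I-P_i^{\alpha_i-1}\big)Z\Big\|^2=\sum_{\alpha'\ge\alpha}\|Q_{\alpha'}Z\|^2 .$$
Thus $\|Q_\alpha Z\|^2\le F_\alpha\le L$, and $F=\sum_{\alpha\in\mathcal A}F_\alpha$ satisfies the bounds. The term $F_\alpha$ has the stated form, with $A_i=\mathrm{diag}(\nu_i)$, $\mathrm{Cov}(X_i)$ or $S_i$ according as $\alpha_i=0,1,2$. □

On positive semidefinite arguments, $F$ is monotone and affine in each argument. Its gradient $D_i$ in the $i$-th argument is positive semidefinite and monotone in the other arguments. Hence, with gradients taken at $\Sigma=(\Sigma_1,\dots,\Sigma_d)$ and with $0\preceq\Sigma_i'\preceq\Sigma_i$,
$$\mathrm{tr}(\Sigma_iD_i)\le F(\Sigma),\qquad F(\Sigma)-F(\Sigma')\le\sum_i\mathrm{tr}\big((\Sigma_i-\Sigma_i')D_i\big).\tag{3.1}$$
The second inequality follows by changing one argument at a time.

We also need **contrasts**. Given $\alpha\in\mathcal A$ and $U$, draw $U_i'$ from $\nu_i$ if $\alpha_i=1$, and from $\nu_i$ conditioned on $\hat U_i$ if $\alpha_i=2$. The $\alpha$-contrast of $Z$ is its alternating sum over the indices obtained by replacing any subset of these $U_i$ by $U_i'$.

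Each such index has law $\nu$, and the conditional mean of the contrast given $U$ is $\bigotimes_i(I-P_i^{\alpha_i-1})Z$. Contrasts vanish on $\mathcal M$, because every $c\in\mathcal C$ has $c_i<\alpha_i$ for some $i$. In particular, $L(\rho)=0$ exactly when all contrasts of $Z$ vanish.

### 3.3 Main Problem

**Definition 1** Fix weights $w_i\ge0$ with $\sum_iw_i=1$. The **entropy** of a co-clustering, and the optimal loss at budget $R\ge0$, are
$$\mathcal H(\rho)=\sum_iw_iH(\hat U_i),\qquad \mathrm{OPT}(R)=\min\{L(\rho):\mathcal H(\rho)\le R\}.$$

**Example 2 (Weights)** With $w_i\propto n_i$ and uniform $\nu$, $\mathcal H$ is the ideal code length per label. For a matrix with equal weights, $e^{2\mathcal H}$ is the effective number of co-clusters. It is at most $kl$ for a $k\times l$ co-clustering.

## 4. A META ALGORITHM

### 4.1 Intuition and Plan

Fix an odd integer $N\ge5$, and put
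$$\delta=1/N,\qquad \eta=\delta^2/(6d).$$
We maintain $N$ candidates. Each consists of one positive definite **envelope** per mode, which serves as a target for that mode's scatter matrix.

If a candidate's envelopes allow too much loss, we shrink them. If reaching the envelopes takes too much information, we expand them. Both moves reduce a divergence between the envelopes and the unknown optimal scatter matrices. When neither move applies, we round the cheapest candidate to a hard co-clustering.

Lemmas 2 and 3 concern a single mode, so we drop the index $i$ there. "With high probability" means that the failure probability can be made any prescribed inverse polynomial.

### 4.2 A Measurement Lemma

Let $X=x_U\in\mathbb R^n$, where $U$ takes at most $n$ values. For $M\succeq0$, the observation of precision $M$ is $O_M=M^{1/2}X+G$, where $G$ is an independent standard Gaussian vector. Define
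$$\mathcal I(M)=I(U;O_M),\qquad V(M)=E[\mathrm{Cov}(X\mid O_M)].$$
For a clustering $\rho$ with scatter $S_\rho=E[\mathrm{Cov}(X\mid\hat U)]$, let $\mathcal I_\rho$ and $V_\rho$ be the same quantities conditioned also on $\hat U$. The information about the labels is
$$J_\rho(M)=\mathcal I(M)-\mathcal I_\rho(M)=I(\hat U;O_M)\le H(\hat U).$$

Two observations with independent noises and precisions $M,K$ are together equivalent to one of precision $M+K$. We use four standard facts.

**(G1)** $V$ and $V_\rho$ decrease in $M$. Moreover $V_\rho\preceq V$ and $V_\rho\preceq S_\rho$. This is the law of total covariance.

**(G2)** For $K\succeq0$,
$$\mathcal I(M+K)-\mathcal I(M)=\tfrac12\int_0^1\mathrm{tr}\big(KV(M+tK)\big)\,dt,$$
and likewise for $\mathcal I_\rho,V_\rho$. This is the I-MMSE formula [16], applied conditionally on $O_M$.

**(G3)** Let $\xi=X-E[X\mid O_M]$. If $M\succeq tI$ and $|e|=1$, then $E\langle e,\xi\rangle^4\le48/t^2$.

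Indeed, we may assume that $X+G/\sqrt t$ is part of the observation. Then $\xi$ equals $-G/\sqrt t$ minus its conditional mean, so $\|\langle e,\xi\rangle\|_4\le 2\cdot3^{1/4}/\sqrt t$.

**(G4)** Under the same hypotheses,
$$\frac{d}{ds}\,e^\top V(M+see^\top)e=-E\big[\mathrm{Var}(\langle e,X\rangle\mid O_{M+see^\top})^2\big]\ge-48/t^2 .$$
The identity is the derivative formula for the scalar MMSE [17], applied conditionally. The inequality follows from (G3).

**Lemma 2 (Measurement Lemma)** *Given $\Sigma\succ0$ and $M\succeq0$, one can compute $M'\succeq M$ and $B\succeq0$ such that, with high probability and with $b=\mathrm{tr}(\Sigma^{-1}B)$:*

*(a) $V(M')\preceq(2/\eta)\Sigma$;*

*(b) $\mathcal I(M')-\mathcal I(M)\le(1+\eta)b+\eta$;*

*(c) for every clustering $\rho$,*
$$\mathrm{tr}\big((\Sigma+S_\rho)^{-1}B\big)\le J_\rho(M')-J_\rho(M)+3\eta b+\eta .$$

*The time is polynomial in $n$, $1/\eta$ and $\log(2+\max_u|\Sigma^{-1/2}x_u|)$.*

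PROOF. A linear change of coordinates reduces the claim to $\Sigma=I$. For the analysis, fix any $\rho$ and put $\Pi=(I+S_\rho)^{-1}$.

We first show that
$$0\preceq W\preceq sI\ \text{ and }\ W\preceq S_\rho\quad\Longrightarrow\quad W\preceq(s+1)(I-\Pi).\tag{4.1}$$
Write $|y|_W^2=y^\top Wy$ and split $y=(I-\Pi)y+\Pi y$. The triangle and Cauchy–Schwarz inequalities give
$$|y|_W^2\le\big(\sqrt s\,|(I-\Pi)y|+|\Pi y|_{S_\rho}\big)^2\le(s+1)\,y^\top\big((I-\Pi)^2+\Pi S_\rho\Pi\big)y .$$
The last matrix equals $I-\Pi$, which proves (4.1).

*Coarse phase.* Raise the precision from $M$ to $M+t_0I$, where $t_0=\eta/n$. Let
$$B_0=\tfrac12\int_0^{t_0}V(M+tI)\,dt .$$
Initialize $B$ to a positive semidefinite estimate of $B_0$ with error at most $\eta/2$ in trace norm.

By (G2), $\mathcal I$ increases by $\mathrm{tr}B_0$. By (G1),
$$\mathrm{tr}V_\rho\le\mathrm{tr}((I-\Pi)V)+\mathrm{tr}(\Pi S_\rho)\le\mathrm{tr}((I-\Pi)V)+n .$$
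So $\mathcal I_\rho$ increases by at most $\mathrm{tr}((I-\Pi)B_0)+\eta/2$. Therefore $J_\rho$ increases by at least $\mathrm{tr}(\Pi B)-\eta$. Both (b) and (c) hold at this point.

*Fine phase.* Put $h=t_0^2/96$ and repeat the following step. Estimate $V$ at the current precision to within $1/2$ in operator norm. Let $(\sigma,e)$ be a top eigenpair of the estimate, with $|e|=1$. If $\sigma<1/\eta$, stop; then (a) holds. Otherwise add $hee^\top$ to the precision and $(h\sigma/2)ee^\top$ to $B$.

By (G4), $e^\top Ve$ stays in $[\sigma-1,\sigma+1]$ during the step. Hence $\mathcal I$ increases by at most $(1+\eta)h\sigma/2$, which preserves (b).

By (G1) and (4.1), $V_\rho\preceq(\sigma+2)(I-\Pi)$ throughout the step. Hence $J_\rho$ increases by at least
$$\frac h2\Big[\sigma-1-(\sigma+2)(1-e^\top\Pi e)\Big]\ge\frac{h\sigma}2\big(e^\top\Pi e-3\eta\big),$$
which preserves (c).

Each step increases $\mathcal I$ by at least $h$, and $\mathcal I\le\log n$. So there are at most $(\log n)/h$ steps.

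*Estimation.* We can sample $\xi$ by drawing $U$ and $G$ and computing the posterior mean, which is a sum of $n$ terms. Since $V=E[\xi\xi^\top]$, (G3) and Chebyshev's inequality show that polynomially many samples suffice in the fine phase.

For $B_0$, omit the range $t<t_1=t_0/(2+2\max_u|x_u|^2)$, which contributes trace at most $\eta/4$. Put $\Lambda=\log(t_0/t_1)$, draw $\log t$ uniformly from $[\log t_1,\log t_0]$, and sample $\xi$ at precision $M+tI$. Then $(\Lambda t/2)\xi\xi^\top$ is an unbiased estimate of the remaining integral. By (G3), its entries have second moment at most $12\Lambda^2$, so polynomially many samples again suffice.

The event that all estimates are accurate does not depend on $\rho$. □

### 4.3 A Rounding Lemma

The next lemma converts an observation into a hard clustering with almost no extra entropy. The price is a constant factor in distortion.

**Lemma 3 (Rounding Lemma)** *Let $D\succeq0$, $\bar I\ge0$ and $\Delta>0$ be given. Suppose some $M$ satisfies $\mathcal I(M)\le\bar I$ and $\mathrm{tr}(DV(M))\le\Delta$. Then, in randomized polynomial time and with high probability, one can find a clustering $\rho$ with*
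$$H(\hat U)\le\bar I+O(\delta)(\bar I+1),\qquad \mathrm{tr}(DS_\rho)=O(\delta^{-6})\,\Delta .$$

PROOF. Measure distances by $|\cdot|_D$. Let $\mu$ be the law of $U$, and let $\mu(u,r)$ be the mass of the closed ball of radius $r$ around $x_u$. For integers $g\ge0$ put
$$r_g^2=4^g\cdot8\Delta/\delta^4,\qquad \kappa=(\bar I+1)/\delta .$$
Give each $u$ the *level* $g(u)$ that attains
$$c_u=\min_{g\ge0}\big[-\log\mu(u,r_g)+\kappa(4^g-1)\big].$$

*Step 1: the average of $c_u$.* Draw $U'$ from the posterior given $O_M$. Then $U'$ has law $\mu$, and $I(U;U')\le\bar I$. The numbers $\Delta_u=E[|x_u-x_{U'}|_D^2\mid U=u]$ have mean at most $2\Delta$.

Let $g'(u)$ be the least $g$ with $r_g^2\ge\Delta_u/\delta^2$. Then $4^{g'(u)}-1\le\delta^2\Delta_u/(2\Delta)$. Given $U=u$, the point $x_{U'}$ lies within $r_{g'(u)}$ of $x_u$ with probability at least $1-\delta^2$. The binary entropy of $\delta^2$ is at most $2\delta$, so data processing gives
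$$\mathrm{KL}\big(\mathrm{law}(U'\mid U=u)\,\|\,\mu\big)\ge-(1-\delta^2)\log\mu(u,r_{g'(u)})-2\delta .$$
Averaging over $u$,
$$E[c_U]\le\frac{\bar I+2\delta}{1-\delta^2}+\kappa\delta^2=\bar I+O(\delta)(\bar I+1).\tag{4.2}$$
In particular, $E[4^{g(U)}]\le1+E[c_U]/\kappa=O(1)$.

*Step 2: the partition.* Choose $s$ uniformly from $\{3,7,\dots,4N-1\}$, and draw an independent sequence of centers from $\mu$. Label $u$ by its level together with the first center within distance $s\,r_{g(u)}$ of it. Only the order of first appearances matters, so this takes polynomial time.

Since means minimize squared distance,
$$\mathrm{tr}(DS_\rho)\le16N^2E[r_{g(U)}^2]=O(\delta^{-6})\Delta .$$

*Step 3: the entropy.* Fix $s$. Let $m_u$ be the mass of the cluster of $u$, and put
$$q_u=\frac{\mu(u,(s-2)r_{g(u)})}{\mu(u,(s+2)r_{g(u)})}.$$
Fix an index $v$ and a level $g$. Let $T$ be the set of level-$g$ points within distance $r_g$ of $x_v$.

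The centers of the points of $T$ lie within $(s+1)r_g$ of $x_v$. All of $T$ is labeled once a center falls within $(s-1)r_g$ of $x_v$. So the expected number of clusters meeting $T$ is at most
$$\mu(v,(s+1)r_g)\,/\,\mu(v,(s-1)r_g).$$
By the triangle inequality, this is at most $1/q_u$ for every $u\in T$. Each cluster contributes at most one to $\sum_{u\in T}\mu_u/m_u$. Therefore
$$E\sum_{u\in T}\mu_uq_u/m_u\le1 .$$

Multiply by $\mu_ve^{-\kappa(4^g-1)}$ and sum over $v$ and $g$:
$$E\sum_u\mu_u\frac{q_ue^{-c_u}}{m_u}\le\sum_{g\ge0}e^{-\kappa(4^g-1)}\le1+\delta .$$
Since $H(\hat U)=\sum_u\mu_u\log(1/m_u)$, Jensen's inequality bounds the expected entropy by
$$\delta+E[c_U]+E[\log(1/q_U)].$$

The sum of $\log(1/q_u)$ over the $N$ values of $s$ telescopes to at most $-\log\mu(u,r_{g(u)})\le c_u$. Averaged over $s$, the expected entropy is thus at most $(1+\delta)E[c_U]+\delta$.

By Markov's inequality, a trial is within a factor $1+\delta$ of this bound with probability at least $\delta/2$. Repeat, keep the clustering of least entropy, and apply (4.2). □

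### 4.4 The Algorithm

We need permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,N\}$ with
$$\sum_i\pi_i(j)=d(N+1)/2\qquad\text{for every }j .$$
Split the modes into pairs and at most one triple. For a pair, use $j$ and $N+1-j$. For a triple, write $N=2p+1$ and use
$$(j,\ j+p,\ 2p+3-2j)\ \text{ if }j\le p+1,\qquad (j,\ j-p-1,\ 4p+4-2j)\ \text{ otherwise.}$$
Put $x_{ij}=\pi_i(j)/N$ and $a=d(1+\delta)/2$. Then $\sum_ix_{ij}=a\le d$ for every $j$.

---

**Algorithm 1** Entropy-Constrained Co-clustering

**Input:** $Z,\nu,\mathcal C,w$, a budget $R$, and a guess $\tau>0$.

**Initialize** $\Sigma_{ij}=I$ for every mode $i$ and candidate $j$.

**Step A (shrink).** While some $j$ has $F_j:=F(\Sigma_{1j},\dots,\Sigma_{dj})>4\tau/\eta$, compute the gradients $D_i$ at that candidate. For all $i$ simultaneously, set
$$\Sigma_{ij}\leftarrow\Sigma_{ij}-(\eta/F_j)\,\Sigma_{ij}D_i\Sigma_{ij}.$$

**Step B (measure).** In each mode $i$, start from precision $0$ and visit the candidates in decreasing order of $\pi_i(j)$. At candidate $j$, apply Lemma 2 to $X_i$, $\Sigma_{ij}$ and the current precision. Record the outputs $B_{ij}$ and $b_{ij}$, and keep the new precision. Put
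$$\beta=\sum_{i,j}w_ix_{ij}b_{ij},\qquad b=\sum_{i,j}w_ib_{ij}.$$

**Step C (expand).** If $(1-2\delta)\beta>a(R+\delta)$, set
$$\Sigma_{ij}\leftarrow\Sigma_{ij}+(\eta w_i/b)B_{ij}$$
for all $i,j$, and return to Step A.

**Step D (round).** Put
$$\bar I_{ij}=\sum_{j':\,\pi_i(j')\ge\pi_i(j)}\big((1+\eta)b_{ij'}+\eta\big),$$
and choose $j$ minimizing $\sum_iw_i\bar I_{ij}$. For $i=1,\dots,d$, let $D$ be the $i$-th gradient of $F$ at $(S_1,\dots,S_{i-1},\Sigma_{ij},\dots,\Sigma_{dj})$. Obtain $\rho_i$, with scatter $S_i$, from Lemma 3 using $\bar I_{ij}$ and $\Delta=(2/\eta)\mathrm{tr}(D\Sigma_{ij})$. If $D=0$, use a single cluster.

---

Assume $z\ne0$, and put $\lambda=\min\{1,\tau/(6^d|z|^2)\}$.

**Lemma 4** *Suppose $\tau\ge3^d\,\mathrm{OPT}(R)$ and all calls to Lemma 2 succeed. Then Step D is reached after at most $2dNn\log(3/\lambda)/\eta^2$ updates.*

PROOF. Let $\rho^*$ attain $\mathrm{OPT}(R)$. Let $T_i$ be its scatter matrix in mode $i$ plus $\lambda I$. By Lemma 1,
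$$F(T_1,\dots,T_d)\le\tau+6^d\lambda|z|^2\le2\tau .$$
Put $\theta_{ij}=(1-2\eta)x_{ij}/a$, so that $\sum_i\theta_{ij}=1-2\eta$. Define
$$\Psi=\sum_{i,j}\Big[\log\det(\Sigma_{ij}+T_i)-\theta_{ij}\log\det\Sigma_{ij}-(1-\theta_{ij})\log\det T_i\Big].$$
Each term is nonnegative, because $\Sigma_{ij}+T_i$ dominates both summands. Initially $\Psi\le dNn\log(3/\lambda)$. It suffices to show that every update lowers $\Psi$ by at least $\eta^2/2$.

*Shrinking.* Drop the index $j$, and let $K_i=(\eta/F)\Sigma_iD_i\Sigma_i$. By (3.1), $\mathrm{tr}(\Sigma_i^{-1}K_i)\le\eta$. So $\Sigma_i$ stays positive definite, and its determinant is multiplied by at least $1-\eta$. The middle terms of $\Psi$ therefore increase by at most
$$(1-2\eta)\frac{\eta}{1-\eta}\le\eta(1-\eta).$$

Let
$$\Sigma_i'=\Sigma_i-\Sigma_i(\Sigma_i+T_i)^{-1}\Sigma_i=(\Sigma_i^{-1}+T_i^{-1})^{-1}.$$
This matrix is dominated by both $\Sigma_i$ and $T_i$, so $F(\Sigma')\le2\tau$. By concavity of $\log\det$ and (3.1), the first terms of $\Psi$ decrease by at least
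$$\sum_i\mathrm{tr}\big((\Sigma_i+T_i)^{-1}K_i\big)=\frac\eta F\sum_i\mathrm{tr}\big((\Sigma_i-\Sigma_i')D_i\big)\ge\frac\eta F(F-2\tau)\ge\eta\Big(1-\frac\eta2\Big).$$
The net decrease is at least $\eta^2/2$.

*Expanding.* If $K\succeq0$ and $\mathrm{tr}K\le\eta$, then $\log\det(I+K)\ge(1-\eta)\mathrm{tr}K$. Together with concavity, this bounds the change in $\Psi$ by
$$\frac\eta b\sum_{i,j}w_i\Big[\mathrm{tr}\big((\Sigma_{ij}+T_i)^{-1}B_{ij}\big)-(1-\eta)\theta_{ij}b_{ij}\Big].$$

Apply Lemma 2(c) with the clustering $\rho_i^*$, whose scatter is dominated by $T_i$. In each mode, the increments of $J_{\rho_i^*}$ telescope over *all* candidates to at most $H(\rho_i^*(U_i))$. The sum above is therefore at most
$$R+N\eta+3\eta b-(1-3\eta)\beta/a .$$
We have $b\le N\beta$, so $3\eta b\le\delta\beta/(2a)$. Also $3\eta\le\delta/2$ and $N\eta\le\delta$. By the test in Step C, the sum is at most
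$$R+\delta-(1-\delta)\beta/a<-\delta\beta/a\le-\delta^2b/d .$$
Hence $\Psi$ decreases by at least $\eta\delta^2/d=6\eta^2$. □

**Theorem 1** *Fix $d\ge2$. Given a real array $Z$, a product measure, any scheme, weights $w$, and numbers $R\ge0$, $0<\varepsilon<1$ and $\zeta>0$, a randomized algorithm finds, with probability at least $2/3$, a co-clustering with*
$$\mathcal H(\rho)\le\Big(\frac d2+\varepsilon\Big)R+\varepsilon,\qquad L(\rho)\le O(\varepsilon^{-8d-2})\,\mathrm{OPT}(R)+\zeta .$$
*Its running time is polynomial in $n$, $1/\varepsilon$ and $\log(2+|z|^2/\zeta)$.*

PROOF. Run Algorithm 1 with a guess $\tau\ge3^d\mathrm{OPT}(R)$. By Lemma 4 it reaches Step D. Each update changes an envelope by a factor between $1-\eta$ and $1+\eta$ in the semidefinite order. So $\log\|\Sigma_{ij}^{-1}\|$ stays polynomial, and every call to Lemma 2 takes polynomial time. A union bound makes all calls succeed with high probability.

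Parts (a) and (b) of Lemma 2 supply the hypotheses of Lemma 3. The term $b_{ij}$ occurs in $\bar I_{ij'}$ for exactly $\pi_i(j)$ candidates $j'$. Hence
$$\frac1N\sum_{i,j}w_i\bar I_{ij}\le(1+\eta)\beta+N\eta\le\frac{(1+\eta)\,a(R+\delta)}{1-2\delta}+\delta=\frac d2R+O(\delta)(R+1).$$
The chosen candidate is no worse than this average, and rounding adds another $O(\delta)(R+1)$. A suitable $N=O(1/\varepsilon)$ gives the entropy bound.

Before rounding, $F\le4\tau/\eta$. Since $F$ is affine in each argument, with nonnegative constant part, rounding one mode multiplies it by at most $O(\delta^{-6}/\eta)=O(\delta^{-8})$. Thus $L(\rho)\le C\tau$, where $C=O(\varepsilon^{-8d-2})$.

Finally, try $\tau=2^t\zeta/C$ for $t=0,1,\dots$, up to the first value exceeding $3^d|z|^2$. Abandon any run that exceeds its time bound. Among the outputs that meet the entropy bound, return the one of least loss. The first valid guess is at most $\max\{\zeta/C,\ 2\cdot3^d\mathrm{OPT}(R)\}$, which gives the loss bound. □

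**Corollary 1** *For integer arrays and uniform $\nu$, Theorem 1 holds with $\zeta=0$, in time polynomial in the input length and $1/\varepsilon$. If $d=2$ and a zero-loss co-clustering exists, then within the same time bound one can find a zero-loss co-clustering whose entropy is within $\varepsilon$ of the least possible.*

PROOF. If $L(\rho)>0$, some contrast of $Z$ is a nonzero integer. It is also a contrast of $Z-\hat Z$, so some residual has magnitude at least $2^{-d}$. Hence $L(\rho)\ge(4n)^{-d}$. Taking $\zeta$ below this value proves the first claim.

For the second, run the algorithm with accuracy $\varepsilon/(2\log n+4)$ at every multiple $R$ of $\varepsilon/2$ up to $\log n+1$. Return the zero-loss output of least entropy. □

### 4.5 Other Bregman Divergences

Let $\phi$ be strictly convex, with $\phi'$ mapping the interior of its domain onto $\mathbb R$, and let the entries of $Z$ lie in that interior. Suppose the conjugate $\psi$ of $\phi$ is twice continuously differentiable. Put $\Theta=\phi'(Z)$.

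Minimize the coercive function $E[\psi(\Theta')-Z\Theta']$ over $\Theta'\in\mathcal M$, and put $\hat Z=\psi'(\Theta')$. The first-order conditions say that $\hat Z$ preserves the required conditional expectations. Any other such array $Z'$ satisfies
$$E[\phi(Z')]-E[\phi(\hat Z)]=E[d_\phi(Z',\hat Z)]\ge0 .$$
So $\hat Z$ is the minimum Bregman information approximation, and its loss is
$$L_\phi(\rho)=E[d_\phi(Z,\hat Z)]=\min_{\Theta'\in\mathcal M}E[d_\psi(\Theta',\Theta)].$$

**Corollary 2** *Suppose the entries of $\Theta$ lie in an interval of length $\omega$, and $0<\kappa_1\le\psi''\le\kappa_2$ within distance $6^d\omega$ of that interval. Then Theorem 1, applied to $\Theta$, gives the same entropy bound and*
$$L_\phi(\rho)\le O\big(\varepsilon^{-8d-2}\kappa_2/\kappa_1\big)\min_{\mathcal H(\rho')\le R}L_\phi(\rho')+\kappa_2\zeta .$$

PROOF. Let $L$ be the squared loss of $\Theta$. The least squares residual $\sum_{\alpha\in\mathcal A}Q_\alpha\Theta$ has entries of size at most $6^d\omega$. So $L_\phi\le\kappa_2L/2$.

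Conversely, take $\Theta'\in\mathcal M$ and put $Y=\min(|\Theta-\Theta'|,\omega)$. Then $d_\psi(\Theta',\Theta)\ge\kappa_1Y^2/2$. A contrast of $\Theta$ has size at most $2^d\omega$ and equals the same contrast of $\Theta-\Theta'$. Its size is therefore at most $2^d$ times the sum of $Y$ over its indices. This gives $F_\alpha\le16^dE[Y^2]$, and hence $L_\phi\ge48^{-d}\kappa_1L/2$.

Both comparisons hold for every co-clustering, and the claim follows. □

**Example 3 (I-Divergence)** Here $\psi''(\theta)=e^{\theta-1}$. If the entries are positive and within a factor $\Gamma$ of each other, we can take $\kappa_2/\kappa_1=\Gamma^{O(1)}$.

## 5. LOWER BOUNDS

In this section the entries are integers, $\nu$ is uniform, the weights are equal, and the scheme is $\mathcal C_{\rm top}$.

Call a randomized polynomial-time algorithm an **$\alpha$-algorithm** if, whenever $\mathrm{OPT}(R)=0$, it finds a zero-loss co-clustering of entropy at most $\alpha R+1$ with probability at least $2/3$. Any finite multiplicative guarantee on the loss forces zero loss on such inputs.

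### 5.1 The Order of the Array

Guruswami, Sachdeva and Saket [18] consider minimum vertex cover in $d$-uniform $d$-partite hypergraphs with the partition given. They prove that it is NP-hard to approximate within any constant below $d/2-1+1/(2d)$. Under the Unique Games Conjecture, the same holds for any constant below $d/2$.

**Theorem 2** *Let $d\ge3$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For squared loss, there is no $\alpha$-algorithm with $1\le\alpha<d/2-1+1/(2d)$. Under the Unique Games Conjecture, there is none with $1\le\alpha<d/2$.*

PROOF. Take a hypergraph with vertices $1,\dots,r$ and edges $1,\dots,m$, and guess its minimum cover size $k$. Fix a small constant $\gamma>0$. Choose a prime $P\in[r/\gamma,2r/\gamma]$, and put
$$p=\lceil\gamma P/k\rceil/P,\qquad q=(Pm)^{\lceil1/\gamma\rceil}.$$
Then $\gamma\le pk\le2\gamma$.

*The array.* Index each mode by triples $(s,s',t)\in\mathbb Z_P^2\times\{1,\dots,q\}$. Call a vertex $v$ *active* if $(sv+s')\bmod P<pP$. Vertices are active with probability $p$, pairwise independently.

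In mode $i$, associate with an index the vector $y^{(i)}\in\mathbb Z^m$ whose coordinate $e$ is $t^e$ if the $i$-th vertex of edge $e$ is active, and $0$ otherwise. Set
$$Z=\sum_e\prod_iy^{(i)}_e .$$
This array has polynomial size.

Let $W_i$ be the span of the within-cluster differences of these vectors in mode $i$. By the contrast criterion, the loss is zero exactly when the form $\sum_e\prod_iy_e^{(i)}$ vanishes on $W_1\times\dots\times W_d$.

*From a cover to a co-clustering.* In mode $i$, label an index by its set of active cover vertices in part $i$, together with $t$ if that set is nonempty. Each coordinate $e$ then vanishes on some $W_i$, so the loss is zero. The label entropies sum to at most
$$pk\big(1+\log(q/p)\big)\le(1+2\gamma)\,pk\log q .$$
Let $dR$ be the right-hand side.

*From a co-clustering to a cover.* Take any zero-loss co-clustering. For each edge $e$, its unit vector lies outside some $W_i$, since otherwise the form would not vanish. Put the $i$-th vertex of $e$ into a set $K$. Then $K$ is a cover. Let $K_i$ be its part in mode $i$.

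Suppose $(s,s')$ activates a vertex of $K_i$. Then some linear functional vanishing on $W_i$, evaluated at $y^{(i)}$, is a nonconstant polynomial in $t$ of degree at most $m$. So each cluster contains at most $m$ values of $t$ for this $(s,s')$.

By the second moment method, some vertex of $K_i$ is active with probability at least $p|K_i|/(1+p|K_i|)$. Therefore
$$\sum_iH(\hat U_i)\ge\frac{p|K|}{1+p|K|}\,(1-\gamma)\log q .$$

For the output of an $\alpha$-algorithm and large $r$, the left side is at most $(\alpha+O(\gamma))pk\log q$. Since $pk\le2\gamma$, we get $|K|\le(\alpha+O(\gamma))k$. For small $\gamma$ this contradicts [18]. □

### 5.2 The Divergence

For I-divergence and $\mathcal C_4$, the approximation in each block is the row average times the column average, divided by the block average [2]. An all-zero block is approximated by zero. So a nonnegative matrix has zero loss exactly when every block has rank at most one.

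We use a theorem of Chan [7]. Let $Q+1\ge4$ be a power of two, and let $\mathsf{Had}\subset\mathbb F_2^Q$ be the Hadamard code, a subspace with $Q+1$ elements. A constraint names one variable from each of $Q$ disjoint sets, together with a shift in $\mathbb F_2^Q$. It is satisfied if the assigned values plus the shift lie in $\mathsf{Had}$. For every $\gamma>0$, it is NP-hard to distinguish instances of value at least $1-\gamma$ from those of value at most $(Q+1)2^{-Q}+\gamma$.

**Theorem 3** *For I-divergence on nonnegative integer matrices with scheme $\mathcal C_4$, there is no $\alpha$-algorithm for any constant $\alpha$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

PROOF. Fix a large $Q$. Take a list of $r$ constraints, with $r$ large, whose value is either at least $1-1/Q$ or at most $2^{-Q/2}$. Put
$$t=\lceil\log_2r\rceil,\qquad p=2^{t-Qt/4},\qquad q=2^{8Q^2t}.$$

*The matrix.* The rows are $\lceil r^2/p\rceil$ independent uniformly random $t$-tuples of constraints. We call the positions of a tuple its *slots*.

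A column is specified by a slot $i$, a constraint, one variable $v$ of that constraint, and a number $j\in\{1,\dots,q\}$. Its *group* is $(i,v)$.

If the constraint in slot $i$ of a row contains $v$ with shift bit $b\in\{0,1\}$, the entry is $j^b$. Otherwise the entry is $0$. The matrix has polynomial size. With high probability, every constraint has frequency at most $2/r$ in every slot.

*High value.* Fix a good assignment. Label each row by the $t$ vectors "values plus shift", and label each column by its group. Within a block all nonzero rows have the same bit $b$, so the loss is zero.

In each slot, at most a $2/Q$ fraction of the vectors lie outside $\mathsf{Had}$. Each slot therefore contributes entropy at most $\log(8(Q+1))$. The columns contribute at most $\log(tQr)$. So $\mathrm{OPT}(R)=0$ for an explicit $R=O(t\log Q)$.

*Low value.* Fix one assignment for each slot. A random row has at least $t/2$ satisfied slots with probability at most $2^t2^{-Qt/4}=p$. There are at most $2^{tQr}$ choices of assignments. By a Chernoff bound and a union bound, with high probability no choice satisfies $t/2$ slots in more than a $2p$ fraction of the rows.

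Consider a zero-loss co-clustering. Call a group *conflicted* if some row cluster contains both bits $b=0$ and $b=1$ for it. Columns of a conflicted group with different $j$ must lie in different clusters, since otherwise a block would have rank at least two. If more than a $1/(8Q)$ fraction of the columns lie in conflicted groups, the column entropy is at least $(\log q)/(8Q)=\Omega(Qt)$.

Otherwise, a random slot of a random row touches a conflicted group with probability at most $2Q/(8Q)=1/4$. So at least half of the rows are *good*, meaning that at least $t/2$ of their slots touch no conflicted group.

Each row cluster defines an assignment in every slot: on each unconflicted group that it meets, use its common bit $b$. Since $0\in\mathsf{Had}$, these assignments satisfy at least $t/2$ slots of every good row in the cluster. Hence the good rows of any one cluster have mass at most $2p$. The row entropy is then at least $\frac12\log(1/(4p))=\Omega(Qt)$.

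The ratio between the two cases is $\Omega(Q/\log Q)$, which is unbounded. □

## 6. RELATED WORK

This paper draws on three areas: co-clustering, information theory and combinatorial optimization.

The schemes and the minimum Bregman information principle are from [2], and the residue objective is from [9, 10]. The closest guarantees are those of Anagnostopoulos, Dasgupta and Kumar [1], Puolamäki, Hanhijärvi and Garriga [24], and Jegelka, Sra and Banerjee [20]. They keep the numbers of clusters fixed and treat only constant blocks. The last of these also uses curvature bounds to pass to Bregman divergences. Entropy as a measure of complexity appears in [6, 11], with local search algorithms.

Decomposing a measure by Gaussian observations is Eldan's stochastic localization [14], in the form given by El Alaoui and Montanari [13]. Lemma 2 uses such a decomposition to produce a matrix that constrains every hard clustering at once. General conversions from mutual information to entropy, such as [21], have an additive logarithmic overhead. Lemma 3 makes the overhead small by accepting more distortion. It uses the random partitions of Călinescu, Karloff and Rabani [5], with ball-growth estimates in the style of Mendel and Naor [23].

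Charging information along an ordering follows Edmonds' greedy construction for submodular functions [12]. The permutations with constant sum are a discrete form of Lovász's $d/2$ rounding for partite hypergraph covers [22]. The envelope updates were suggested by operator scaling [15] and by optimization over lattices of subspaces [19]. The potential is a variant of the log-determinant divergence of [8]. Among the lower bounds, the use of vertex cover resembles the hardness proof for slice rank [4], and the sampled tuples follow randomized graph products [3].

## 7. DISCUSSION

We have established three things. First, for squared loss on matrices with a product measure, every scheme can be fitted with almost the optimal label entropy and a constant factor in loss. Second, the entropy factor in order $d$ is $d/2$, and it is optimal for the richest scheme under the stated assumptions. Third, the guarantee carries over to divergences of bounded curvature, but not to unrestricted I-divergence unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

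The results have limits. An entropy bound permits many very small clusters, so it does not bound the number of fitted parameters. Product measures do not cover arbitrary patterns of missing values. The loss factor and the running time are large polynomials, and we make no claim of practical speed. The best loss factor as a function of $\varepsilon$ remains open.
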